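# Why Does Adaptive Reordering Not Help? A One-Lemma Proof of the Minimax Theorem for Costly Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the verdict between two models is a monotone function of a sum of unknown contributions, each of which can be revealed at a price. Anonymous (2026) proved that on a product support every deterministic policy can be forced to reveal all relevant contributions, while the widest-first order reveals no others. We derive both halves from one elementary fact: if the verdict is undecided and two contributions are unknown, the narrower one can be given a value that leaves it undecided. Repeating this step shows that each widest-first query is relevant. Alternating it with an erasure defeats any adaptive policy. The proof covers the full theorem, including multivalued outcomes, multi-tier decisions, ties and arbitrary positive costs.

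## 1 Introduction

An evaluator must choose between two models, and the labels that would settle the choice have to be bought one at a time. She could follow a list drawn up in advance, or let each answer guide the next purchase. Theorem 1 of Anonymous (2026), henceforth *the source paper*, shows that in the worst case a list sorted by decreasing uncertainty width is as good as any deterministic policy. Its proof first establishes how the set of relevant cases depends on width and how that set changes after a reveal. Is this structure needed?

It is not. We work with partial assignments and ask only whether they leave the verdict open. The possible totals of a partial assignment span an interval. Setting an unknown contribution to its minimum trims the top of that interval, and setting it to its maximum trims the bottom. If another unknown contribution is at least as wide, the two trimmed intervals overlap, so they cannot both settle an open verdict.

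**Relation to earlier proofs.** The theorem belongs to the source paper, as do two ingredients that we reuse. Its Lemma 2 answers queries from a witness for the narrowest relevant coordinate, and the overlap inequality occurs inside its Lemmas 1 and A.6. What we add is the use of that inequality to fill in an arbitrary open partial assignment. In this form it gives both halves of the theorem directly. No earlier result is assumed in the proof.

This note contributes:

- **One lemma for both bounds.** Lemma 1 replaces the source paper's two lemmas on relevance and its coordinate-by-coordinate argument that the relevant cases determine the verdict.
- **A direct upper bound and an explicit adversary.** Each widest-first query is shown to be relevant by completing the current history. The adversary stores one assignment with one blank and moves the blank when it is queried (Theorem 1).

## 2 Problem Setup and Open Assignments

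**Worlds and verdicts.** For $i\in[n]$, let $\mathcal A_i\subset\mathbb R$ be finite and nonempty, with minimum $m_i$, maximum $M_i$ and *width* $w_i=M_i-m_i$. A *world* is a point $d\in\Gamma=\prod_i\mathcal A_i$. Its *verdict* is $\lambda(d)=g(\sum_i d_i)$, where $g$ is a nondecreasing or nonincreasing map from $\mathbb R$ to a totally ordered set. Coordinate $i$ is *relevant* if two worlds that differ only at $i$ have different verdicts. The relevant coordinates form the set $\mathcal R$.

**Open assignments.** A *partial assignment* $p$ gives values $p_i\in\mathcal A_i$ to some coordinates and leaves the others *blank*. Call $p$ *open* if two of its completions have different verdicts. Two facts are immediate from the definitions.

- **(E)** Erasing entries of an open assignment leaves it open.
- **(R)** A coordinate is relevant exactly when it is the only blank of some open assignment.

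Let $L$ and $U$ be the totals obtained by setting all blanks of $p$ to their minima and to their maxima, respectively. We call $[L,U]$ the *interval* of $p$. Its length is the sum of the widths of the blanks.

- **(I)** An assignment is open exactly when $g$ is nonconstant on its interval.

Indeed, every completion has its total in $[L,U]$. Conversely, a monotone $g$ that is nonconstant there has $g(L)\ne g(U)$, and both endpoints are totals of completions.

**Policies and cost.** A *history* is the partial assignment of the values revealed so far. Reveals are exact. A deterministic *policy* maps each history to an unrevealed coordinate or to a stop. It may stop only when the history is not open, that is, when the verdict is *certified*. A *fixed order* is a policy that follows a permutation and stops at the first certified history. A *width order* is a fixed order with nonincreasing widths and any tie-breaking. Revealing $i$ costs $c_i>0$, and the *worst-case cost* of a policy is its largest total cost over all worlds.

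## 3 Minimax Acquisition from One Lemma

**Lemma 1 (The narrower blank can be filled).** *If an open assignment has distinct blanks $j,k$ with $w_j\le w_k$, then $j$ can be filled so that the assignment stays open.*

*Proof.* Let $[L,U]$ be its interval. Filling $j$ with $m_j$ or with $M_j$ gives the interval
$$[L,\;U-w_j]\qquad\text{or}\qquad[L+w_j,\;U].$$
Since $U-L\ge w_j+w_k\ge 2w_j$, these two intervals intersect and cover $[L,U]$. If $g$ were constant on each, it would be constant on $[L,U]$. By (I), one of the two fillings is open. $\square$

**Theorem 1 (Exact minimax cost; Anonymous, 2026).** *In the setting of Section 2:*

*(a) every deterministic policy reveals all of $\mathcal R$ on some world;*

*(b) every width order certifies every world and reveals only coordinates of $\mathcal R$.*

*Hence, for any positive costs, the optimal worst-case cost over all policies, the optimum over fixed orders, and the worst-case cost of each width order all equal $c(\mathcal R)=\sum_{i\in\mathcal R}c_i$. For unit costs this value is $|\mathcal R|$.*

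*Proof.* (a) We may assume $\mathcal R\ne\emptyset$. The adversary maintains

> an open assignment $p$ that extends the history and whose only blank, $j$, is a narrowest unrevealed member of $\mathcal R$.

Such a $p$ exists initially by (R). While it is maintained, the history is open by (E), so the policy cannot stop. A query $i\ne j$ is answered with $p_i$. When $j$ is queried, let $k$ be a narrowest of the other unrevealed members of $\mathcal R$. Erase $p_k$, which keeps $p$ open by (E), fill $j$ by Lemma 1, and answer with that value. The invariant now holds with blank $k$. If there is no such $k$, answer arbitrarily, and all of $\mathcal R$ has been revealed. The policy is deterministic, so it makes these same queries on any world consistent with the answers.

(b) A width order reaches a certified history at the latest when no blank remains. Whenever it is about to reveal a coordinate $k$, the history is open and $k$ is a widest blank. Fill the other blanks one at a time by Lemma 1. The result is an open assignment whose only blank is $k$, so $k\in\mathcal R$ by (R).

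By (a), every policy has worst-case cost at least $c(\mathcal R)$. By (b), every width order costs at most $c(\mathcal R)$. Since width orders are fixed orders and fixed orders are policies, the equalities follow. $\square$

**Interpretation.** Only a blank that carries more than half of the remaining width can be sure to settle an open verdict. The adversary protects itself by keeping its uncertainty on the narrowest unrevealed relevant coordinate. Any other such coordinate is then wide enough to take that uncertainty over.

The statement with which the original proof begins is now a consequence.

**Corollary 1 (Wider coordinates inherit relevance).** *If $j\in\mathcal R$ and $w_i\ge w_j$, then $i\in\mathcal R$.*

*Proof.* For $i\ne j$, take a width order that places $i$ before $j$. By (a), it reveals $j$ on some world, and hence also $i$. By (b), $i$ is relevant. $\square$

### 3.1 Where the Hypotheses Enter

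Additivity and monotonicity are used only in Lemma 1, which can fail for a non-monotone link. In the example of the source paper's Proposition 3(c), the sets are $\{0,1\},\{0,2\},\{0,3\}$ and $g(x)=\mathbf 1[x\in\{3,5,6\}]$. Writing $*$ for a blank, $(1,*,*)$ is open. Filling its narrower blank leaves the totals $\{1,4\}$ or $\{3,6\}$, and $g$ is constant on each pair.

Product support makes every completion feasible, so the adversary may revise unrevealed entries freely. Determinism turns its answers into a single bad world.

Some use of the sequential nature of a policy is unavoidable. All four bits of $\mathbf 1[2x_1+x_2+x_3+x_4\ge3]$ are relevant, yet the cube splits into eight constant subcubes that each leave one bit free (Savický, 2002; Kothari et al., 2015, Proposition 7). Part (a) therefore cannot follow merely from the fact that stopping histories partition the worlds into certified sets.

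## 4 A Worked Example

Let $\mathcal A_1=\{0,4,8\}$, $\mathcal A_2=\{0,2,6\}$, $\mathcal A_3=\{0,4\}$, $\mathcal A_4=\{0,1\}$ and $g(x)=\mathbf 1[x\ge8]$. Coordinate 4 is irrelevant because the other three always have an even sum. Table 1 runs the adversary against a policy that queries $3,4,2,1$. By (R), the assignments shown also confirm that $\mathcal R=\{1,2,3\}$.

| Query | Action | Answer | Stored assignment | Its interval |
|---|---|---|---|---|
| start | | | $(4,2,*,0)$ | $[6,10]$ |
| 3 | erase 2, fill 3 | 0 | $(4,*,0,0)$ | $[4,10]$ |
| 4 | read the entry | 0 | $(4,*,0,0)$ | $[4,10]$ |
| 2 | erase 1, fill 2 | 0 | $(*,0,0,0)$ | $[0,8]$ |
| 1 | finish | any | | |

Table 1: The blank moves to wider coordinates, and its interval always contains totals with both verdicts.

## 5 Related Work

**Closest proofs.** The only earlier proof of the full theorem that we know is in Section 3 of the source paper. It first proves our Corollary 1 by comparing verdicts at four corner sums. It then shows in three cases, applying that result again to a residual problem, that some answer preserves the whole remaining relevant set. For (b), it adds a walk between worlds through irrelevant coordinates. Appendices A–C of the same paper treat unit costs and the three-way sign by an exchange argument. Table 2 compares these proofs with ours.

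| Proof | Scope | Preparation | Lower bound | Upper bound |
|---|---|---|---|---|
| Source, Section 3 | full | width monotonicity of relevance; preservation of relevance | tracks the relevant set of each residual problem | $\mathcal R$ is a prefix, and $\mathcal R$ determines the verdict |
| Source, Appendices A–C | unit costs, sign | statements A.0–A.8 | induction on depth with set exchanges | universally resolving prefixes |
| This note | full | facts (E), (R), (I); Lemma 1 | moves one blank | fills the other blanks |

Table 2: What each proof has to establish.

**Binary threshold functions.** For binary outcomes, Corollary 1 reflects the classical desirability order on weighted voters (Isbell, 1958; Taylor & Zwicker, 1999), and part (a) is an evasiveness statement. Adversary arguments are a standard tool for such statements (Buhrman & de Wolf, 2002). Peleg & Wool (2002) prove evasiveness for several classes of quorum systems, including voting systems. Montanaro & Osborne (2009, Lemma 15) start, as our adversary does, from an assignment at which the lightest variable is pivotal. They deduce that a threshold function depending on $n$ bits has sensitivity at least $\lceil (n+1)/2\rceil$.

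**Certified model comparison.** Kuboyama (2026) uses an endpoint stopping test and a range-sorted order to compare selective classifiers. That work bounds certificate sizes and asymptotic acquisition cost under random labels, whereas Theorem 1 gives an exact worst-case cost.

## 6 Discussion and Conclusion

Both halves of the minimax theorem come from filling the narrower of two blanks without settling the verdict. A width order always queries a blank that could have been left until last, so its query is relevant. An adversary can always pass its blank to the next narrowest unrevealed relevant coordinate, so none can be skipped. As in the source paper, the conclusion concerns deterministic worst-case cost on a product support.

## AI Use Statement

This note, including its proof, was produced by a large language model.

## Reproducibility Statement

Sections 2 and 3 contain the complete proof. No computation is used, and the examples can be checked by hand.
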